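# On the minimal sample size of sparse grid least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Bohn proved that least squares regression on a piecewise linear sparse grid space of dimension $N_k$ is uniquely and stably solvable, with high probability, from order $N_k\log N_k$ independent uniform points in $[0,1]^m$. We determine exactly how far the uniqueness statement can be improved for $m\ge3$. Fix $m\ge3$, a spline degree $p\ge1$ and an integer $j\ge0$, and put $q=(p+1)^m$. As the level $k$ tends to infinity, the probability that $N_k+j$ such points fail to determine the solution is asymptotic to $N_k^{q+j+1}2^{-km(q+j)}/(q+j+1)!$. The lower bound comes from a single overcrowded grid cell, and all other obstructions together are negligible. In particular, interpolation at exactly $N_k$ uniform random points is uniquely solvable with probability tending to one.

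The result concerns uniqueness only, since a level-independent stability bound is impossible at these sample sizes. Piecewise linear examples show that neither $m\ge3$ nor the uniformity of the points can be dropped from the formula.

## 1 Introduction

Sparse grid regression fits a function of $m$ variables to $n$ scattered observations. It uses a spline space $V_k$ of level $k$ whose dimension $N_k$ grows only like $2^kk^{m-1}$. A basic question is how many observations are needed before the fit is determined.

For piecewise linear splines and independent uniform points, Bohn [4] showed that $N_k\le C_{m,\theta}\,n/\log n$ suffices. With probability at least $1-2n^{-\theta}$, the solution is then unique, and its norm is bounded by a constant times the root mean square of the data. His proof extends the matrix Chernoff argument of [6]. Later results on hyperbolic wavelet regression [11, 14] use the same logarithmic oversampling, and we know of no smaller sufficient sample size in the literature for independent points in these spaces. The logarithm can be removed if one may select the points, see [2, 12].

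For analytic basis functions, random interpolation points are almost surely unisolvent [3, 7]. That argument needs linear independence on every piece of the domain, whereas $V_k$ has dimension at most $q=(p+1)^m$ on a grid cell, where $p$ is the spline degree. For univariate linear splines, empty intervals do force logarithmic oversampling.

We show that no oversampling is needed for uniqueness in three or more variables. Let $\pi_k(n)$ be the probability that $n$ independent uniform points do not determine the solution. For fixed $m\ge3$, $p\ge1$ and $j\ge0$, we prove

$$\pi_k(N_k+j)=(1+o(1))\,\frac{N_k^{\,q+j+1}}{(q+j+1)!}\,2^{-km(q+j)}\qquad(k\to\infty).\tag{1}$$

For trilinear sparse grids, for example, the square collocation matrix is singular with probability asymptotic to $N_k^9\,2^{-24k}/9!$. For large $k$, formula (1) gives the exact number of samples required for uniqueness at Bohn's confidence level.

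Sharp singularity asymptotics are known for many random matrices with independent entries [9], and [10] treats a related spanning problem for random permutation matrices. In our setting, a whole row is a function of a single point. We differentiate the splines to obtain Haar spaces, one for each subset of the variables, and distribute the points among them by the matroid union theorem. The Haar space in all variables needs a relative oversampling of only $k^{-5/4}$. The other spaces provide a relative surplus of order $k^{-1}$, which absorbs this loss.

Several ideas have precedents. Dimension conditions for generic spline interpolation appear in [18]. The use of symmetry and of the increments of the expected kernel dimension comes from the theory of erasure codes [13]. We also count codewords of small support, as in [1], and use sample compression [8].

Section 2 fixes the problem, and section 3 introduces the function spaces. Formula (1) and the optimal coupling are proved in section 4. Section 5 shows the limits of the result, and section 6 lists open questions.

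## 2 Least-squares regression

Let $\lambda$ be the Lebesgue measure on $\Omega=[0,1]^m$, and let $\mathbf t_1,\mathbf t_2,\dots$ be independent points with law $\lambda$. Given data $x_1,\dots,x_n\in\mathbb R$, we consider

$$\min_{f\in V_k}\ \frac1n\sum_{i=1}^n\big(f(\mathbf t_i)-x_i\big)^2.\tag{2}$$

The minimizer is unique if and only if the $n\times N_k$ collocation matrix has rank $N_k$. Thus $\pi_k(n)$ does not depend on the data, and $\pi_k(n)=1$ for $n<N_k$.

Until section 5, the integers $m\ge3$, $p\ge1$ and $j\ge0$ are fixed, and $k$ is sufficiently large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed parameters. We put $[n]=\{1,\dots,n\}$ and

$$b:=\lceil10m\log_2k\rceil.$$

An event holds *typically* if its complement has probability $O(2^{-Ak})$ for every fixed $A$.

We use the scalar Chernoff bounds, the bounded differences inequality and the Efron–Stein inequality, see [5]. The last is needed in the following form. If $Y$ is an $L_2(\Omega)$-valued symmetric function of $\mathbf t_1,\dots,\mathbf t_n$, and $Y'$ depends only on $\mathbf t_1,\dots,\mathbf t_{n-1}$, then

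$$\mathbb E\|Y-\mathbb EY\|_2^2\le n\,\mathbb E\|Y-Y'\|_2^2.\tag{3}$$

We write $\operatorname{supp}f=\{f\ne0\}$. The support of a function space is the union of the supports of its elements. For a space $G$ with orthonormal basis $(g_i)$, let $K_G=\sum_ig_i^2$.

## 3 Sparse grids and Haar spaces

Let $S_l$ be the space of $C^{p-1}$ splines of degree $p$ on $[0,1]$ with knots $i2^{-l}$. For $\mathbf l\in\mathbb N_0^m$, put $\|\mathbf l\|=\sum_i\max\{l_i-1,0\}$, and define

$$\Lambda:=\{\mathbf l:\|\mathbf l\|\le k-1\},\qquad V_k:=\sum_{\mathbf l\in\Lambda}S_{l_1}\otimes\dots\otimes S_{l_m}.$$

For $p=1$, this is the sparse grid space of [4], including its boundary functions. The $2^{km}$ dyadic cubes of side $2^{-k}$ are called *cells*, and we ignore their boundaries. The restriction of $V_k$ to a cell has dimension at most $q=(p+1)^m$.

Let $H_0$ consist of the constants on $[0,1]$. For $l\ge1$, let $H_l$ be spanned by the Haar functions on dyadic intervals of length $2^{1-l}$. The space $H_{\mathbf l}=\bigotimes_iH_{l_i}$ has an orthogonal basis $h_{\mathbf l,Q}$ with $|h_{\mathbf l,Q}|=1_Q$, where $Q$ runs through a partition $\mathcal Q_{\mathbf l}$ of $\Omega$ into $2^{\|\mathbf l\|}$ congruent boxes.

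For a finite index set $\Gamma$, let $H_\Gamma=\bigoplus_{\mathbf l\in\Gamma}H_{\mathbf l}$, with orthogonal projection $\Pi_\Gamma$. Since $K_{H_\Gamma}\equiv\dim H_\Gamma$, we have

$$\|g\|_\infty^2\le\dim H_\Gamma\,\|g\|_2^2\quad(g\in H_\Gamma),\qquad\|\Pi_\Gamma\psi\|_2^2\le\dim H_\Gamma\,\|\psi\|_1^2.\tag{4}$$

For $u\subseteq[m]$, put $\Lambda_u=\{\mathbf l\in\Lambda:l_i=0\text{ for }i\notin u\}$ and $D_u=\dim H_{\Lambda_u}$. Then $D_\emptyset=1$, and $D_u\asymp2^kk^{|u|-1}$ otherwise.

The space $S_l$ is the direct sum of the polynomials of degree less than $p$ and the $p$-fold integrals from $0$ of $H_0\oplus\dots\oplus H_l$. Consequently,

$$V_k=\bigoplus_{\alpha\in\{0,\dots,p\}^m}V^\alpha.\tag{5}$$

Here, with $u(\alpha)=\{i:\alpha_i=p\}$, the space $V^\alpha$ is obtained from $H_{\Lambda_{u(\alpha)}}$ by integrating $p$ times in each variable of $u(\alpha)$ and multiplying by $\prod_{i\notin u(\alpha)}t_i^{\alpha_i}$. In particular,

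$$N_k=D+D_*,\qquad D:=D_{[m]},\qquad D_*:=\sum_{u\ne[m]}p^{m-|u|}D_u\asymp D/k.$$

Flipping a binary digit of a coordinate preserves $\lambda$ and every $H_{\mathbf l}$. The flips of the first $k$ digits generate a group that acts transitively on the cells.

We also need a binary version of the Haar system. Replace each non-constant univariate factor of $h_{\mathbf l,Q}$ by the indicator of the right half of its support, and call the result $\chi_{\mathbf l,Q}$. We order indices componentwise, with $\mathbf l'>\mathbf l$ meaning $\mathbf l'\ge\mathbf l$ and $\mathbf l'\ne\mathbf l$.

**Lemma 1.** *Let $f$ be a finite linear combination of the functions $h_{\mathbf l',Q'}$ over $\mathbb R$, or of the functions $\chi_{\mathbf l',Q'}$ over $\mathbb F_2$. Suppose that the coefficient at $(\mathbf l,Q)$ is non-zero and that all coefficients with $\mathbf l'>\mathbf l$ vanish. Then $\lambda(Q\cap\operatorname{supp}f)\ge2^{-m}\lambda(Q)$.*

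*Proof.* For $l_i\ge1$, let $T_i$ flip the $l_i$-th digit of $t_i$. The operator $\Delta=\prod_{l_i\ge1}(1-T_i)$ annihilates all terms with $\mathbf l'\not\ge\mathbf l$. It maps $h_{\mathbf l,Q'}$ to a non-zero multiple of itself, and $\chi_{\mathbf l,Q'}$ to $1_{Q'}$ modulo 2. Hence $\Delta f$ vanishes nowhere on $Q$. Therefore, at most $2^m$ flipped copies of $Q\cap\operatorname{supp}f$ cover $Q$. □

In particular, the $\chi_{\mathbf l,Q}$ are independent over $\mathbb F_2$. By counting dimensions, those with index at most $\mathbf l$ span all $\mathbb F_2$-valued functions of the first $l_i$ digits of $t_i$, $i\in[m]$. Thus

$$B_u:=\operatorname{span}_{\mathbb F_2}\{\chi_{\mathbf l,Q}:\mathbf l\in\Lambda_u,\ Q\in\mathcal Q_{\mathbf l}\}$$

has dimension $D_u$ and is invariant under digit flips.

## 4 Well-posedness analysis

### 4.1 A rank criterion

We start from the matroid union theorem, see chapter 42 of [17].

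**Theorem 1 (Matroid union).** *Consider finitely many matroids on $[n]$ with rank functions $r_\alpha$. The largest size of a disjoint union of sets $I_\alpha$, each independent in its own matroid, is $\min_{I\subseteq[n]}\big(n-|I|+\sum_\alpha r_\alpha(I)\big)$.*

For $I\subseteq[n]$, let $r_u(I)$ be the rank of the evaluations at $\mathbf t_i$, $i\in I$, on $H_{\Lambda_u}$. Define

$$r_*(I):=\sum_{u\ne[m]}p^{m-|u|}r_u(I),\qquad r(I):=r_{[m]}(I)+r_*(I).$$

**Lemma 2.** *Let $n=N_k+j$. Problem (2) is almost surely uniquely solvable on the event*

$$r(I)\ge|I|-j\quad\text{for all }I\subseteq[n].\tag{6}$$

*Proof.* Condition on the cells containing the points. This determines all the ranks $r_u(I)$. By (6) and theorem 1, there are disjoint sets $I_\alpha$ of total size at least $N_k$ whose evaluations are independent on $H_{\Lambda_{u(\alpha)}}$. By (5), we must have $|I_\alpha|=\dim V^\alpha$ for each $\alpha$.

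Consider the functionals $f\mapsto\partial^\alpha f(\mathbf t_i)$ for $i\in I_\alpha$. The cellwise derivative $\partial^\alpha$ maps $V^\alpha$ bijectively onto $H_{\Lambda_{u(\alpha)}}$, and it annihilates $V^{\alpha'}$ unless $\alpha\le\alpha'$. The matrix of these functionals is therefore block triangular with invertible diagonal blocks.

Its determinant is a partial derivative of the collocation determinant of the points in $\bigcup_\alpha I_\alpha$. On the product of their cells, the latter is thus a non-zero polynomial, which vanishes only on a null set. □

### 4.2 The Haar space in all variables

Let $\Gamma\subseteq\Lambda$ be downward closed, and let $F=F_\Gamma(n)$ be the space of functions in $H_\Gamma$ that vanish at $\mathbf t_1,\dots,\mathbf t_n$. Put

$$c_\Gamma(n):=\mathbb E\dim F,\qquad\beta_\Gamma(n):=\mathbb E\lambda(\operatorname{supp}F).$$

A further point lowers the dimension exactly when it falls into the support. Hence

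$$c_\Gamma(n)-c_\Gamma(n+1)=\beta_\Gamma(n),\qquad c_\Gamma(n)\ge\dim H_\Gamma-n.\tag{7}$$

We will use two facts about spaces $G=\Pi_A(F\cap H_{A'})$, where $A$ and $A'$ are fixed index sets. First, the symmetry under digit flips gives $\mathbb EK_G\equiv\mathbb E\dim G$. Second, omitting $\mathbf t_n$ enlarges $G$ by at most one dimension, and does so with probability at most $\beta_\Gamma(n-1)$. In that case, $K_G$ increases by $g^2$ for a unit vector $g\in H_A$.

For $0\le a\le k$, put $\Lambda^a=\{\mathbf l\in\Lambda:l_1=a\}$ and $d_a=\dim H_{\Lambda^a}$, so that

$$2^{k-1}\le d_a\lesssim2^k(k-a+1)^{m-2}.$$

Let $F_a$ consist of the functions in $F$ without components with $l_1>a$. Define $G_a=\Pi_{\Lambda^a}F_a$ and $\vartheta_a=\mathbb E\dim G_a/d_a\in[0,1]$. Since $\dim G_a=\dim F_a-\dim F_{a-1}$, with $F_{-1}=\{0\}$, we have $\sum_a\vartheta_ad_a=c_\Gamma(n)$.

**Lemma 3.** *If $n\le2D$ and $\sum_a\vartheta_a\ge2b^2$, then $\beta_\Gamma(n)\ge1-k^{-3m}$.*

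*Proof.* Let $M_a$ average a function in $t_1$ over the dyadic intervals of length $2^{-a}$, keeping the other variables fixed. Put $Z_a=\Omega\setminus\operatorname{supp}F_a$ and $\xi_a=K_{G_a}/d_a\in[0,1]$. Let $a\ge b$.

If $\xi_a(\mathbf t)>0$, some $f\in F_a$ changes its value when the $a$-th digit of $t_1$ is flipped. It does not depend on later digits, so $M_{a-1}1_{Z_a}\le1-\xi_a/2$. Moreover, $Z_a\subseteq Z_{a-b}$, and membership in $Z_{a-b}$ depends on $t_1$ only through its first $a-b$ digits. Thus

$$\lambda(Z_a)\le\int_{Z_{a-b}}\Big(1-\tfrac12M_{a-b}\xi_a\Big)\le\Big(1-\frac{\vartheta_a}2\Big)\lambda(Z_{a-b})+\|M_{a-b}\xi_a-\vartheta_a\|_2.\tag{8}$$

Write $H_{\Lambda^a}=H_a\otimes H'$, where $\dim H'=2^{1-a}d_a$. For a unit vector $g\in H_{\Lambda^a}$, expand in an orthonormal basis of $H_a$ and apply (4) in $H'$. This gives $\int g^2\,dt_1\le2^{1-a}d_a$ pointwise in the other variables. Hence $M_{a-b}(g^2)$ is bounded by $2^{1-b}d_a$ and has integral one. By (3),

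$$\mathbb E\|M_{a-b}\xi_a-\vartheta_a\|_2^2\le n2^{1-b}/d_a\lesssim k^{-9m-1}.$$

Since $\sum_{a\ge b}\vartheta_a\ge b^2$, some residue class modulo $b$ contributes at least $b$ to this sum. Taking expectations in (8) and iterating along that class yields

$$1-\beta_\Gamma(n)=\mathbb E\lambda(Z_k)\le e^{-b/2}+O(k^{-4m})\le k^{-3m}.\qquad\square$$

The next estimate remains useful when the kernel is small. Put $L:=2^kb^m$.

**Lemma 4.** *Let $A_1,\dots,A_\nu\subseteq\Gamma$ be disjoint, with each $\Gamma\setminus A_i$ downward closed. For $1\le n\le2D$,*

$$\beta_\Gamma(n-1)\gtrsim\min\Big\{1,\ \frac1L\sum_{i=1}^\nu\big(c_\Gamma(n)-c_{\Gamma\setminus A_i}(n)\big)\Big\},$$

*with a constant depending only on $m$.*

*Proof.* For $\mathbf l\in\Gamma$, take the functions in $F$ without components $\mathbf l'>\mathbf l$, and let $G_{\mathbf l}$ be their projection onto $H_{\mathbf l}$. Delete the indices of $A_i$ from $\Gamma$ one at a time, always choosing a maximal one. Deleting $\mathbf l$ lowers the kernel dimension by at most $\dim G_{\mathbf l}$. The sum in the assertion is therefore at most

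$$\mu:=\mathbb E\sum_{\mathbf l\in\Gamma}\dim G_{\mathbf l}.$$

Put $\kappa_{\mathbf l}=K_{G_{\mathbf l}}$, $\kappa=\sum_{\mathbf l}\kappa_{\mathbf l}$ and $\beta=\beta_\Gamma(n-1)$. Each $\kappa_{\mathbf l}$ is bounded by $2^k$ and is constant on the boxes of $\mathcal Q_{\mathbf l}$. Lemma 1 applies to every box on which it is positive, so

$$\mathbb E\int_{\operatorname{supp}F}\kappa\ge2^{-m}\mu.\tag{9}$$

Let $\Pi$ project onto the Haar components with $|\mathbf l'|_1\le k-b$. The function $\kappa_{\mathbf l}$ has components only at indices with $l_i'\le\max\{l_i-1,0\}$ for all $i$. If $|\mathbf l'|_1>k-b$, at most $b^m$ indices $\mathbf l\in\Lambda$ satisfy these inequalities. The Cauchy–Schwarz inequality gives

$$\mathbb E\|\kappa-\Pi\kappa\|_2^2\le b^m\,\mathbb E\sum_{\mathbf l}\|\kappa_{\mathbf l}\|_2^2\le L\mu.$$

The rank of $\Pi$ is at most $(k+1)^m2^{k-b}$. Omitting $\mathbf t_n$ changes $F$ with probability $\beta$, and then changes $\kappa$ by at most $(k+1)^m$ in $L_1$. By (3) and (4),

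$$\mathbb E\|\Pi\kappa-\mu\|_2^2\le n\beta(k+1)^{3m}2^{k-b}\le L^2\beta.$$

Insert $\kappa=\mu+(\Pi\kappa-\mu)+(\kappa-\Pi\kappa)$ into (9). As $\mathbb E\lambda(\operatorname{supp}F)\le\beta$, another application of Cauchy–Schwarz gives

$$2^{-m}\mu\le\beta\mu+\beta L+\sqrt{\beta L\mu}.$$

One of the three terms is at least $2^{-m}\mu/3$. Hence $\beta\gtrsim\min\{1,\mu/L\}$. □

**Theorem 2 (Threshold for the Haar space).** *For fixed $m\ge3$ and large $k$,*

$$c_\Lambda(n)\le D-n+Dk^{-3m}\qquad\text{if }n\le(1-b^3/k)D,\tag{10}$$

$$c_\Lambda(n)\le2e^{-kb}\qquad\text{if }n\ge(1+k^{-5/4})D.\tag{11}$$

*Proof.* We first obtain a weaker threshold for every downward closed $\Gamma$, and then use it to improve the threshold for $\Lambda$.

Put $w_1=2b^2\max_ad_a\lesssim b^2D/k$. If $n\le D$ and $c_\Gamma(n)\ge w_1$, lemma 3 and (7) give

$$c_\Gamma(n+1)\le c_\Gamma(n)-1+k^{-3m}.\tag{12}$$

For $\Gamma=\Lambda$, this applies to all $n\le D-w_1$ and proves (10). For general $\Gamma$, it gives $c_\Gamma(\dim H_\Gamma)\le\max\{w_1,Dk^{-3m}\}=w_1$.

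Now apply lemma 4 with $\nu=1$ and $A_1=\Gamma$. While $c_\Gamma\ge L$, each new point lowers it by a constant. Afterwards, each point divides it by at least $1+\gamma/L$, with a constant $\gamma>0$. Therefore,

$$c_\Gamma(n)\le e^{-kb}\quad\text{for }n\ge\dim H_\Gamma+w_2,\qquad w_2\lesssim w_1+Lkb\lesssim b^{m+1}2^kk^{m-2}.\tag{13}$$

The last estimate uses $m\ge3$.

Next, put $J=\lfloor k^{1-1/m}\rfloor$, $\nu=\lfloor k/J\rfloor$ and

$$A_i=\{\mathbf l\in\Lambda:l_1>k-iJ,\ l_2>(i-1)J\},\qquad1\le i\le\nu.$$

These sets have downward closed complements. They are disjoint because $l_1\le k-(i-1)J$ on $A_i$. Each contains at least $\binom{J+m-2}{m-1}$ indices with $\|\mathbf l\|=k-1$. Thus $\dim H_{A_i}\gtrsim2^kk^{m-2+1/m}$, which exceeds $w_1+w_2$. By (13),

$$c_{\Lambda\setminus A_i}(n)\le e^{-kb}\qquad\text{for }n\ge D-w_1.\tag{14}$$

Take $\Gamma=\Lambda$ and $w_3=1+2b^2\max_{a>k-J}d_a\lesssim b^22^kJ^{m-2}$. Since $F_{k-J}\subseteq F_{\Lambda\setminus A_1}(n)$, inequality (14) implies

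$$\sum_{a>k-J}\vartheta_ad_a\ge c_\Lambda(n)-1\qquad\text{for }n\ge D-w_1.$$

By lemma 3, (12) now holds for every $n\le D$ with $c_\Lambda(n)\ge w_3$. Hence $c_\Lambda(D)\le w_3$.

Finally, lemma 4 and (14) give $\beta_\Lambda(n-1)\gtrsim\min\{1,\nu c_\Lambda(n)/L\}$ whenever $D\le n\le2D$ and $c_\Lambda(n)\ge2e^{-kb}$. As in (13), the number of further points needed to reach $2e^{-kb}$ is at most a constant times

$$w_3+\frac{Lkb}\nu\lesssim b^{m+1}2^kJ^{m-2}\le b^{m+1}2^kk^{m-2-1/3}=o(Dk^{-5/4}).$$

This proves (11). □

For the rest of section 4, let $n=N_k+j$, and write $\tau=|I|/n$ for $I\subseteq[n]$. Theorem 2 controls all subsets of the sample at once.

**Lemma 5.** *Typically, every $I\subseteq[n]$ satisfies*

$$D\tau-r_{[m]}(I)\le2D\min\big\{k^{-5/4}(1-\tau),\ b^3k^{-1}\tau+k^{-3m}\big\}.$$

*Proof.* Let $S$ be a uniformly random subset of $[n]$ of size $n_1=\lceil(1+k^{-5/4})D\rceil$. This is possible because $D_*\asymp D/k$. Put $Y=\mathbb E_S[D-r_{[m]}(S)]$. By (11) and Markov's inequality, typically $Y\le1/n$. For every $I$,

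$$D-r_{[m]}(I)\le Y+\mathbb E_S|S\setminus I|=Y+n_1(1-\tau).$$

If $\tau=1$, the integer on the left is zero. Otherwise $Y\le1-\tau$. In both cases, it is at most $(n_1+1)(1-\tau)$, which gives the first bound.

Now let $S$ have size $n_0=\lfloor(1-b^3/k)D\rfloor$, and put $\tilde Y=\mathbb E_S[n_0-r_{[m]}(S)]$. Its mean is at most $Dk^{-3m}$ by (10), and moving one point changes it by at most one. By the bounded differences inequality, typically $\tilde Y\le2Dk^{-3m}$. Averaging $r_{[m]}(I)\ge|I\cap S|-(n_0-r_{[m]}(S))$ gives $r_{[m]}(I)\ge n_0\tau-\tilde Y$, and the second bound follows. □

### 4.3 The Haar spaces in fewer variables

For $u\ne[m]$, let $Z_u(I)$ be the common zero set of all $f\in B_u$ that vanish at $\mathbf t_i$, $i\in I$. Put $Z(I)=\bigcap_{u\ne[m]}Z_u(I)$. This set contains the points $\mathbf t_i$, $i\in I$.

As real functions, the generators $\chi_{\mathbf l,Q}$ of $B_u$ belong to $H_{\Lambda_u}$. Reduction modulo 2 cannot increase the rank of an integer matrix. Hence the evaluations indexed by $I$ have rank at most $r_u(I)$ on $B_u$.

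**Lemma 6.** *For every $I$, we have $r_*(I)\ge D_*\,\lambda(Z(I))^{1-1/m}$.*

*Proof.* Choose $D_u$ cells whose evaluations are independent on $B_u$. Digit flips preserve this property. Averaging over the flip group, we find such a family with at least $D_u\lambda(Z_u(I))$ cells in $Z_u(I)$. Their evaluations lie in the span of those indexed by $I$, so $r_u(I)\ge D_u\lambda(Z_u(I))$.

The set $Z_u(I)$ contains $Z(I)$ and depends only on the variables in $u$. The Loomis–Whitney inequality [15], iterated, states that the geometric mean of the measures of the $\ell$-dimensional coordinate projections of a set $Z$ is at least $\lambda(Z)^{\ell/m}$. Therefore, the average of $\lambda(Z_u(I))$ over $|u|=\ell$ is at least $\lambda(Z(I))^{1-1/m}$ for $1\le\ell<m$. The same is immediate for $\ell=0$. Summing with the weights $p^{m-|u|}D_u$, which depend only on $|u|$, proves the claim. □

**Lemma 7.** *Fix $0<\varepsilon<1$. Typically, every $I\subseteq[n]$ has the following properties.*

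1. *$1-\lambda(Z(I))\le(1+\varepsilon)(1-\tau)$.*
2. *If $\tau\ge k^{-2m}$ and $r_*(I)\le|I|/b^2$, then $\lambda(Z(I))\ge(1-\varepsilon)\tau$.*

*Proof.* We first show, for $u\ne[m]$ and $\omega\ge2^{-k-m}$, that

$$\big|\{f\in B_u:\lambda(\operatorname{supp}f)\le\omega\}\big|\le\exp\big(O(n\omega b/k)\big).\tag{15}$$

Call $(\mathbf l,Q)$, with $\mathbf l\in\Lambda_u$ and $Q\in\mathcal Q_{\mathbf l}$, *heavy* for $f$ if $\lambda(Q\cap\operatorname{supp}f)\ge2^{-m-1}\lambda(Q)$. The volumes of the heavy pairs sum to at most $2^{m+1}(k+1)^m\omega$.

Take an auxiliary Poisson process of intensity $2^{k+m+1}b$ on $\operatorname{supp}f$. A heavy box receives on average at least $b2^k\lambda(Q)\ge2b$ points. It receives fewer than $2^k\lambda(Q)$ with probability at most $e^{-b/4}\le k^{-m}$. In that case, add $2^k\lambda(Q)$ points to it. The expected total number of points is $O(2^k\omega b)$. Thus we can assign to $f$ a list $S$ of $O(2^k\omega b)$ cells, with repetitions, such that every heavy box contains at least $2^k\lambda(Q)$ entries.

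Let $\mathcal A(S)$ consist of all pairs $(\mathbf l,Q)$ with $\mathbf l\in\Lambda_u$ for which $Q$ contains that many entries. Then

$$|\mathcal A(S)|\le\sum_{\mathbf l\in\Lambda_u}|S|2^{\|\mathbf l\|-k}\lesssim|S|k^{m-2}.$$

The list $S$ and the coefficients on $\mathcal A(S)$ determine $f$. Indeed, suppose that two distinct functions have the same list. Lemma 1, applied to their difference at a maximal index, gives a pair at which their coefficients differ and which is heavy for one of them. This pair belongs to $\mathcal A(S)$. Describing a cell takes $mk\lesssim k^{m-2}$ bits, so (15) follows.

Fix $\eta>0$ and $R\in\mathbb N$ with $(1-\eta)(1-2^{-R})\ge(1+\varepsilon)^{-1}$. Consider all non-empty sets $U$ that are unions of the supports of $R$ functions from each $B_u$, $u\ne[m]$. By lemma 1, they have measure at least $2^{-k-m}$. By (15), at most $\exp(O(n\omega b/k))$ of them have measure in $(\omega/2,\omega]$. Each of these contains fewer than $(1-\eta)n\lambda(U)$ sample points with probability at most $e^{-\eta^2n\omega/4}$. Sum over dyadic $\omega$, noting that $n\omega\gtrsim k^2$. Typically, every such $U$ contains at least $(1-\eta)n\lambda(U)$ sample points.

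Given $I$, choose for each $u\ne[m]$ independently $R$ uniform elements of the subspace of $B_u$ vanishing at $\mathbf t_i$, $i\in I$. Their supports cover each point outside $Z(I)$ with probability at least $1-2^{-R}$. Some choice therefore gives $\lambda(U)\ge(1-2^{-R})(1-\lambda(Z(I)))$. This set contains at most $n(1-\tau)$ sample points, which proves the first assertion.

For the second, let $s=|I|$. Choosing a basis of the evaluations on each $B_u$, we find $I_0\subseteq I$ with $|I_0|\le s/b^2$ and $Z(I_0)=Z(I)$. Fix $s$ and $I_0$, and condition on the points indexed by $I_0$. If $\lambda(Z(I_0))<(1-\varepsilon)s/n$, the probability that at least $s-s/b^2$ other points fall into $Z(I_0)$ is at most $e^{-\gamma s}$, with $\gamma=\gamma(\varepsilon)>0$. For $s\ge nk^{-2m}$, there are at most $(enb^2/s)^{s/b^2}=e^{O(s/b)}$ choices of $I_0$. A union bound over $I_0$ and $s$ completes the proof. □

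### 4.4 Application to sparse grids

**Theorem 3 (Exact failure probability).** *Fix $m\ge3$, $p\ge1$ and $j\ge0$, and put $q=(p+1)^m$. For independent uniform points and $k\to\infty$,*

$$\pi_k(N_k+j)=\big(1+O(k^{-2})\big)\frac{N_k^{\,q+j+1}}{(q+j+1)!}\,2^{-km(q+j)}.$$

*Conditionally on non-uniqueness in (2), some cell contains at least $q+j+1$ points with probability tending to one.*

*Proof.* Put $T=2^k$, $s_0=q+j+1$ and $\Xi=\binom n{s_0}T^{-m(s_0-1)}$. This agrees with the asserted main term up to a factor $1+O(1/n)$.

*Lower bound.* If $s_0$ points lie in one cell, their rows have rank at most $q$. The collocation matrix then has rank at most $n-s_0+q=N_k-1$. A given cell contains at least $s_0$ points with probability at least $\binom n{s_0}T^{-ms_0}(1-T^{-m})^n$. Two given cells both do so with probability at most $\binom n{s_0}^2T^{-2ms_0}$. By Bonferroni's inequality, an overcrowded cell exists with probability at least

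$$\Xi(1-nT^{-m})-\Xi^2.$$

*Upper bound: large sets.* We claim that, typically,

$$r(I)\ge N_k\tau\ge|I|-j\qquad\text{whenever }\tau\ge k^{-2m}.\tag{16}$$

Choose $\varepsilon,\delta>0$ with $((1-\varepsilon)/2)^{1-1/m}\ge(1+\delta)/2$, and assume the conclusions of lemmas 5 and 7.

Let $\tau\ge1/2$. Lemmas 6 and 7, followed by concavity on $[1/2,1]$, give

$$r_*(I)\ge D_*\big(1-(1+\varepsilon)(1-\tau)\big)^{1-1/m}\ge D_*\tau+\delta D_*(1-\tau).$$

Since $D_*\asymp D/k$, the last term exceeds the deficit $2Dk^{-5/4}(1-\tau)$ allowed by lemma 5.

Let $k^{-2m}\le\tau\le1/2$. Lemma 5 and the inequality $\min\{x,y\}\le x^{1/m}y^{1-1/m}$ give

$$D\tau-r_{[m]}(I)\lesssim D_*\min\{k^{-1/4},b^3\tau\}\le D_*b^3k^{-1/(4m)}\tau^{1-1/m}.\tag{17}$$

If $r_*(I)>|I|/b^2$, then $r_*(I)-D_*\tau\ge n\tau/(2b^2)$, which is of larger order than $D_*b^3\tau$. Otherwise, lemmas 6 and 7 give

$$r_*(I)\ge D_*\big((1-\varepsilon)\tau\big)^{1-1/m}\ge D_*\tau+\tfrac\delta2D_*\tau^{1-1/m}.$$

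In either case, the surplus over $D_*\tau$ exceeds the deficit in (17). This proves (16).

*Upper bound: small sets.* Let $1\le s=|I|\le nk^{-2m}$. Let $v_i$ be the number of dyadic intervals of length $1/T$ occupied by the $i$-th coordinates of these points, and put $v=\sum_iv_i$. For $i\in u$, the space $H_{\Lambda_u}$ contains the indicators of all these intervals, so $r_u(I)\ge v_i$. Averaging over $i\in u$ and summing over $u$ yields

$$r(I)\ge p^m+(q-p^m)\frac vm\ge q+2(v-m),$$

because $q-p^m\ge2^m-1\ge2m$. A violation of (6) therefore requires

$$s=s_0+\ell,\qquad\ell\ge0,\qquad v\le m+\ell/2.$$

For $\ell=0$, the points lie in one cell, and the expected number of such sets is $\Xi$. For $\ell\ge1$ and given $v_1,\dots,v_m$, the expected number is at most

$$\binom ns\prod_{i=1}^m\binom T{v_i}\Big(\frac{v_i}T\Big)^s\le\Big(\frac{e^{m+1}n}T\Big)^s\Big(\frac sT\Big)^{(m-1)s-v}.$$

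Here $s<T$, the last exponent is at least $(m-1)s_0-m+\ell$, and $ns/T^2\lesssim k^{-2}$. There are at most $s^m$ choices of the $v_i$. The expected number of violating small sets with $\ell\ge1$ is thus at most a constant times

$$\Xi\sum_{\ell\ge1}(s_0+\ell)^{(m-1)s_0}\big(Ck^{-2}\big)^\ell=O(\Xi k^{-2}).$$

The exceptional probability in (16) is smaller than every power of $1/T$. Lemma 2 now gives $\pi_k(n)\le\Xi(1+O(k^{-2}))$. Comparison with the lower bound proves both assertions. □

**Corollary 1 (Optimal coupling for uniqueness).** *Fix $m\ge3$, $p\ge1$ and $\theta>0$. Let $j_\theta$ be the smallest integer $j\ge0$ with $(m-1)(q+j)>\theta+1$. For independent uniform points and all sufficiently large $k$,*

$$\min\{n\ge N_k:\pi_k(n)\le2n^{-\theta}\}=N_k+j_\theta.$$

*Proof.* For $n=N_k+j$, theorem 3 gives

$$n^\theta\pi_k(n)\asymp2^{k(\theta+1-(m-1)(q+j))}\,k^{(m-1)(q+j+1+\theta)}.$$

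This tends to zero for $j=j_\theta$ and to infinity for $0\le j<j_\theta$. □

The estimator in [4] is set to zero when (2) is not uniquely solvable. For noiseless data from $g\in V_k$, its expected squared error is exactly $\pi_k(n)\|g\|_2^2$. Theorem 3 therefore also determines this error asymptotically at $n=N_k+j$.

## 5 Examples and limitations

In this section, $p=1$.

**One and two variables.** For $m=1$, there are $2^{k-1}$ hat functions with disjoint supports of equal length, and each support must contain a point. By the coupon collector theorem, $\pi_k(n)\to1$ if $n=o(N_k\log N_k)$.

For $m=2$, we have $N_k=(k+3)2^k+1$. The product of a boundary hat of level 1 and an interior hat of level $k$ lies in $V_k$ and has support of area $2^{-k}$. Hence $\pi_k(N_k)\ge(1-2^{-k})^{N_k}\asymp e^{-k}$. Formula (1) would predict the smaller order $k^52^{-3k}$, so it is false for $m=2$.

**Non-uniform points.** A continuous probability density other than the uniform one is bounded by some $\gamma<1$ on a fixed dyadic cube $Q$. The number of hierarchical hat functions of $V_k$ supported in $Q$ is $(1+o(1))\lambda(Q)N_k$. Of $N_k+j$ independent points with this density, at most $(\gamma+o(1))\lambda(Q)N_k$ fall into $Q$, with probability tending to one. On this event, (2) is not uniquely solvable.

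**Stability.** A leave-one-out argument, as in [16], shows that the norm bound of [4] cannot accompany theorem 3. On the event $\mathcal E$ of uniqueness, write the solution as $f=\sum_ix_i\psi_i$, and put $W=\sum_i\|\psi_i\|_2^2$.

Add an independent point $\mathbf t_{n+1}$, and let $P$ be the orthogonal projection onto the range of the enlarged collocation matrix. On $\mathcal E$, the Sherman–Morrison formula gives

$$1-P_{n+1,n+1}=\Big(1+\sum_i\psi_i(\mathbf t_{n+1})^2\Big)^{-1}.$$

Whenever the enlarged matrix has full column rank, $\operatorname{tr}(1-P)=n+1-N_k$. Exchangeability and Jensen's inequality therefore yield, for $n\ge N_k$,

$$\mathbb E\Big[\frac{1_{\mathcal E}}{1+W}\Big]\le\frac{n+1-N_k}{n+1}.$$

A bound $\|f\|_2\le Cn^{-1/2}\|\mathbf x\|_{\ell_2}$ for all data implies $W\le C^2$. For fixed $C$, its probability thus tends to zero whenever $n/N_k\to1$.

## 6 Conclusion

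For independent uniform points in $m\ge3$ variables and every fixed spline degree $p\ge1$, sparse grid least squares regression is uniquely solvable with high probability as soon as there are as many samples as unknowns. With a fixed number of additional samples, an overcrowded cell is asymptotically the only cause of failure. This determines the optimal coupling for the uniqueness statement of [4].

Our estimates are asymptotic in $k$, and the levels required by the proof are far beyond those used in computations. Two questions remain open. The first is whether $\pi_k(N_k)\to0$ for $m=2$, where the failure probability must follow a different law. The second is whether, for $m\ge3$, the inverse of the square collocation matrix in an orthonormal basis has norm at most polynomial in $N_k$ with high probability.

## References

1. E. Abbe, A. Shpilka, and A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Transactions on Information Theory*, 61:5229–5252, 2015.
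2. F. Bartel, M. Schäfer, and T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Applied and Computational Harmonic Analysis*, 65:209–248, 2023.
3. R. F. Bass and K. Gröchenig. Random sampling of multivariate trigonometric polynomials. *SIAM Journal on Mathematical Analysis*, 36:773–795, 2004.
4. B. Bohn. On the convergence rate of sparse grid least squares regression. In *Sparse Grids and Applications – Miami 2016*, volume 123 of *Lecture Notes in Computational Science and Engineering*, pages 19–41. Springer, 2018.
5. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. A. Cohen, M. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13:819–834, 2013.
7. F. Dell'Accio, A. Sommariva, and M. Vianello. Random sampling and unisolvent interpolation by almost everywhere analytic functions. arXiv:2303.14074, 2023.
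8. S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.
9. V. Jain, A. Sah, and M. Sawhney. Singularity of discrete random matrices. *Geometric and Functional Analysis*, 31:1160–1218, 2021.
10. Y. Jiang. Random permutation matrices form a basis with high probability. arXiv:2609.05581, 2026.
11. L. Kämmerer, T. Ullrich, and T. Volkmer. Worst-case recovery guarantees for least squares approximation using random samples. *Constructive Approximation*, 54:295–352, 2021.
12. D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
13. S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Transactions on Information Theory*, 63:4298–4316, 2017.
14. L. Lippert, D. Potts, and T. Ullrich. Fast hyperbolic wavelet regression meets ANOVA. *Numerische Mathematik*, 154:155–207, 2023.
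15. L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962, 1949.
16. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50:2157–2178, 2022.
17. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
18. M. Sommer and H. Strauss. A condition of Schoenberg–Whitney type for multivariate spline interpolation. *Advances in Computational Mathematics*, 5:381–397, 1996.
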